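# Distributed Kalman Filter with Ultimately Optimal Use of the Received Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Modified CM and Modified CI filters of Yang, Qian, Duan and Sun learn the covariance of the last consensus iterate. The first converges to the best estimator based on that iterate, and the second reports a covariance bound that is valid in steady state. We strengthen both results for time-invariant linear Gaussian systems on fixed networks.

Under local detectability, and with the messages of the stochastic Modified CM, a node asymptotically attains the minimum error covariance given everything it receives. With probability $1-\delta$, its filter is consistent at every instant, and its relative excess error at large time $k$ is $O((p+\ln\ln k+\ln\frac1\delta)/k)$ plus a geometric transient. Here $p$ is the number of measurement scalars the node sees per period. The order $p/k$ is minimax optimal for these messages.

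Whenever the Riccati equation of the Modified CI is solvable, one extra state-sized vector per message gives a filter whose actual and reported covariances converge almost surely to the same limit. This limit is the minimum error covariance given the stationary message residuals.

For identical scalar sensors on an odd ring of $N$ nodes with $(N-1)/2$ rounds, both new filters reach centralized accuracy, while both earlier filters lose a factor of at least $\sqrt N/8$.

**Index Terms:** Distributed estimation, consensus filters, consistency, minimax rate.

## I. Introduction

A sensor network that tracks a dynamical system without a fusion center can exchange only a few messages between two samples. The centralized Kalman filter (CKF) [2] is then a benchmark that may be out of reach. Each node has to extract what it can from the messages that reach it, and it has to know how accurate the result is.

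Two consensus schemes are standard. Consensus on measurements (CM) [3] averages the local measurement information. Consensus on information (CI) [4] also averages the priors by covariance intersection [5], and is stable with one round per sample under collective observability and invertible dynamics. Qian et al. analyzed their steady states in [6], [7].

Yang et al. [1] observed that both schemes attach the wrong covariance to the fused measurement, and they learned the right one online, for instance from Gaussian probes. Under local observability, their Modified CM converges to the minimum variance estimator based on the fused measurement [1, Theorems 1–3]. Under collective observability and invertible dynamics, their Modified CI converges and is consistent in steady state [1, Theorems 4–6].

These theorems leave three gaps. First, the limit filter discards the intermediate iterates and the individual messages of the neighbours. Second, there is no guarantee on the filter at a finite time. Third, the Modified CI reports only an upper bound on its error covariance, a conservatism that [1] raises as an open issue.

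Several earlier ideas bear on these gaps. Intermediate iterates are used in finite-time consensus [8], its filtering applications [9], and polynomial gossip [10]. Das and Moura [11] and Rego [12] optimize gains using the joint error covariance, which they compute from a model of the whole network. Convergence of that computation is left open in [12]. Reinhardt et al. [13] recover cross-covariances by propagating noise samples along with the estimates, and Radtke et al. [14] propagate square-root factors. There, precision is traded against the amount of data carried. Finally, a loss of order $p/k$ from using $k$ noise samples is classical in static array processing [15].

This paper builds on those ideas and on the probes of [1]. Its contributions are as follows.

1) We give a filter, the Record CM, that sends exactly the messages of the stochastic Modified CM. With a prescribed probability it is consistent at all times. Under local detectability it approaches the optimum over all estimators based on the received messages, with an explicit finite-time bound (Theorem 2). The leading term of the bound is minimax optimal up to an iterated logarithm (Theorem 3).

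2) We give a filter, the Record CI, that needs only a solution of the Riccati equation of the Modified CI. Its reported covariance is asymptotically exact. Its limit error is no larger than that of the Modified CI, and under local detectability it is no larger than that of the Modified CM (Theorem 4).

3) For symmetric weights on a connected graph, the new limits inherit Chebyshev acceleration and finite-round exactness, although no node knows the network size or the spectrum (Theorem 1 and Corollary 1). The improvement over [1] can be an unbounded factor (Section V).

Section II formulates the problem, and Section III estimates the required covariance. Section IV presents and analyzes the filters. Section V gives an example, and Section VI concludes.

*Notation:* Symmetric matrices are ordered by semidefiniteness. The symbols $\dagger$, $\otimes$ and $\operatorname{col}$ denote the Moore–Penrose inverse, the Kronecker product and vertical stacking. The $(i,j)$ entry of $\mathcal L^m$ is $l_{ij}^{(m)}$. The symbol $\tilde O$ hides powers of a logarithm. In almost sure statements, implied constants may depend on the model and on the realization of the probes.

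## II. Problem Formulation

### A. Network and System Model

The nodes are $1,\dots,N$, and node $i$ receives from the set $\mathcal N_i$, where $i\notin\mathcal N_i$. The plant and the sensors satisfy
$$x_{k+1}=Ax_k+w_k\in\mathbb R^n,\qquad y_{j,k}=C_jx_k+v_{j,k}.$$
The following assumptions are in force throughout.

**Assumption 1.** The variables $x_0\sim\mathbf N(\hat x_0,P_0)$, $w_k\sim\mathbf N(0,Q)$ and $v_{j,k}\sim\mathbf N(0,R_j)$ are mutually independent, and $P_0,Q,R_j>0$.

**Assumption 2.** The matrix $\mathcal L=[l_{ij}]$ is row stochastic, and $l_{ij}>0$ exactly when $j\in\mathcal N_i\cup\{i\}$.

Node $i$ knows $A,Q,\hat x_0,P_0,C_i,R_i$ and its own weights. Write $X_j=C_j^TR_j^{-1}C_j=Y_j^TY_j$ with $Y_j\in\mathbb R^{n\times n}$, and let $X=\sum_jX_j$.

### B. Review of the Modified CM and CI

The Kalman recursion with information pair $(\Psi_k,\psi_k)$ starts from $(\hat x_0,P_0)$ and reads
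$$\begin{aligned}
P_{k|k-1}&=AP_{k-1|k-1}A^T+Q,&\hat x_{k|k-1}&=A\hat x_{k-1|k-1},\\
P_{k|k}&=(P_{k|k-1}^{-1}+\Psi_k)^{-1},&\hat x_{k|k}&=P_{k|k}(P_{k|k-1}^{-1}\hat x_{k|k-1}+\psi_k).
\end{aligned}\tag{1}$$
The CKF uses $(X,\sum_jC_j^TR_j^{-1}y_{j,k})$. We denote its covariance by $P^c_{k|k}$.

To *fuse* a quantity $Z$ means to run $\gamma\ge1$ rounds of $Z_i^{(m)}=\sum_jl_{ij}Z_j^{(m-1)}$. The stochastic algorithms of [1] fuse
$$\tilde y_{j,k}^{(0)}=C_j^TR_j^{-1}y_{j,k},\qquad S_j^{(0)}=X_j,\qquad \upsilon_{j,k}^{(0)}=Y_j^T\theta_{j,k}.\tag{2}$$
The *probes* $\theta_{j,k}\sim\mathbf N(0,I_n)$ are independent of each other and of the plant. Define
$$\tilde C_i=\sum_jl_{ij}^{(\gamma)}X_j,\qquad\tilde R_i=\sum_j(l_{ij}^{(\gamma)})^2X_j,\qquad\tilde\Omega_i=\tilde C_i\tilde R_i^\dagger\tilde C_i,$$
$$\Upsilon_{i,k}=\frac1k\sum_{t=1}^k\upsilon_{i,t}^{(\gamma)}\upsilon_{i,t}^{(\gamma)T},\qquad K_{i,k}=\tilde C_i\Upsilon_{i,k}^\dagger.$$
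The Modified CM is (1) with the pair $(K_{i,k}\tilde C_i,K_{i,k}\tilde y_{i,k}^{(\gamma)})$. Its information matrix tends to $\tilde\Omega_i$.

In the Modified CI, write $(\hat x_{i,k},P_{i,k})$ for the prior at node $i$. The nodes also fuse $J_{j,k}^{(0)}=P_{j,k}^{-1}\hat x_{j,k}$ and $V_{j,k}^{(0)}=P_{j,k}^{-1}$. They predict as in (1) and correct by
$$\bar P_{i,k}=(V_{i,k}^{(\gamma)}+K_{i,k}\tilde C_i)^{-1},\qquad\hat x_{i,k|k}=\bar P_{i,k}(J_{i,k}^{(\gamma)}+K_{i,k}\tilde y_{i,k}^{(\gamma)}).\tag{3}$$
The associated Riccati equation is
$$P_i=A\bar P_iA^T+Q,\qquad\bar P_i=\Big(\sum_jl_{ij}^{(\gamma)}P_j^{-1}+\tilde\Omega_i\Big)^{-1}.\tag{4}$$

As in [1], the *actual covariance* $\tilde P$ of an estimate is the second moment of its error with the probes held fixed. A reported covariance $P$ is *consistent* if $\tilde P\le P$.

### C. The Optimal Update with All Received Messages

Fix a node $i$. We drop this index when no confusion arises. The *record* $[Z]_i$ stacks $Z_i^{(0)}$ and all received values $Z_h^{(m)}$, for $h\in\mathcal N_i$ and $0\le m<\gamma$. The record of an $n$-vector has dimension
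$$p=n(1+\gamma|\mathcal N_i|).$$
Let $a_j$ be the vector that stacks the corresponding weights $l_{ij}^{(0)}$ and $l_{hj}^{(m)}$, and put
$$z_k=[\tilde y_k]_i,\qquad u_k=[\upsilon_k]_i,\qquad H=[S]_i=\sum_ja_j\otimes X_j,\qquad\Sigma=\sum_ja_ja_j^T\otimes X_j.$$
Then
$$z_k=Hx_k+\nu_k,$$
where the $\nu_k$ and $u_k$ are independent $\mathbf N(0,\Sigma)$ vectors. The node receives $H$, but it does not know $\Sigma$.

The node's own iterates are linear functions of its record. Thus for $0\le m\le\gamma$ there is a locally known vector $f_m$ with $a_j^Tf_m=l_{ij}^{(m)}$ for all $j$. The matrix $\Phi=f_\gamma^T\otimes I_n$ extracts the last iterate. Set
$$\Omega=H^T\Sigma^\dagger H,\qquad\alpha=\min\{l_{ij}^{(\gamma)}:l_{ij}^{(\gamma)}>0\}.$$

**Lemma 1.** The range of $H$ lies in that of $\Sigma$, and

1) $\tilde C_i\le\tilde\Omega_i\le\Omega\le X$ and $\Omega\le\tilde C_i/\alpha$;

2) $X-\Omega\le\sum_j(1-[\varphi(\mathcal L)]_{ij})^2X_j$ for every real polynomial $\varphi$ of degree at most $\gamma$.

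*Proof.* See Appendix A. ∎

On the range of $\Sigma$, the observation $z_k$ has nonsingular noise. Hence (1) with the pair $(\Omega,H^T\Sigma^\dagger z_k)$ computes $\mathbb E[x_k\mid z_1,\dots,z_k]$. Denote its covariances by $P^o_{k|k-1}$ and $P^o_{k|k}$. No estimator based on the messages (2) has actual covariance below $P^o_{k|k}$, even if it is nonlinear and knows the whole network.

By *local detectability* we mean that $(A,\tilde C_i)$ is detectable. By Lemma 1, the matrices $\tilde C_i$, $\tilde\Omega_i$ and $\Omega$ have the same kernel. Under local detectability, standard Riccati theory [2] therefore gives $P^o_{k|k}\to\Pi_i^o$, with $A(I-\Pi_i^o\Omega)$ Schur stable. Also $\Pi_i^o\le\Pi_i^{\rm MCM}$, where $\Pi_i^{\rm MCM}$ is the corresponding limit for the information matrix $\tilde\Omega_i$.

### D. Problem Formulation

We address three tasks.

1) Attain $P^o_{k|k}$ from local knowledge, with finite-time guarantees.

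2) Determine how fast this can be done.

3) For the messages of the Modified CI, obtain an optimal estimate together with its actual covariance.

## III. Estimation of the Covariance of the Record

Throughout, $\ell=\lfloor\log_2k\rfloor$ and $M=2^\ell$. Fix $\delta\in(0,1)$ and let
$$\varepsilon_k=\frac{\sqrt p+\sqrt{2\ln\big(2(\ell+1)(\ell+2)/\delta\big)}}{\sqrt M}.$$
This sequence is nonincreasing, because the logarithm at most doubles when $\ell$ increases by one. When $\varepsilon_k\le1/2$, define
$$\hat\Sigma_k=\frac1{(1-\varepsilon_k)^2M}\sum_{t=1}^Mu_tu_t^T,\qquad\kappa_k=\Big(\frac{1+\varepsilon_k}{1-\varepsilon_k}\Big)^2\le9.$$

**Lemma 2.** With probability at least $1-\delta$,
$$\Sigma\le\hat\Sigma_k\le\kappa_k\Sigma\tag{5}$$
for all $k$ with $\varepsilon_k\le1/2$. With probability one, (5) holds for all large $k$.

*Proof.* Apply the Gaussian singular value bound [16, Theorem II.13] on the range of $\Sigma$. It states that if $\tau>0$ and $\varepsilon=(\sqrt p+\tau)/\sqrt M<1$, then
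$$(1-\varepsilon)^2\Sigma\le\frac1M\sum_{t=1}^Mu_tu_t^T\le(1+\varepsilon)^2\Sigma\tag{6}$$
except with probability at most $2e^{-\tau^2/2}$. For a given $\ell$, (5) thus fails with probability at most $\delta/((\ell+1)(\ell+2))$. These numbers sum to $\delta$. The union bound and the Borel–Cantelli lemma give the two claims. ∎

A covariance mismatch affects the actual error only to second order. The next lemma is a form of the classical Kantorovich efficiency bound for least squares (see [17]).

**Lemma 3.** Let $0\le\Lambda\le\hat\Lambda\le\kappa\Lambda$ with $\kappa\ge1$. Given matrices $T$ and $D$, let $\hat K$ minimize $(T-KD)\hat\Lambda(T-KD)^T$ over $K$. Then
$$(T-\hat KD)\Lambda(T-\hat KD)^T\le\frac{(\kappa+1)^2}{4\kappa}\min_K\,(T-KD)\Lambda(T-KD)^T.$$

*Proof.* See Appendix B. ∎

## IV. Distributed Kalman Filter with Optimal Use of the Messages

### A. The Record CM/CI

**Algorithm 1: Record CM**

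1. *Fusion:* Fuse the quantities (2), and keep $z_k$, $H$ and $u_k$.
2. *Covariance:* Set $G_k=H^T\hat\Sigma_k^\dagger$ if $\varepsilon_k\le1/2$, and $G_k=\Phi$ otherwise.
3. *Prediction and correction:* Apply (1) with the pair $(G_kH,G_kz_k)$.

For the Modified CI, define the *residual*
$$d_{i,k}=\operatorname{col}\big(z_{i,k}-H_i\hat x_{i,k},\ [J_k]_i-[V_k]_i\hat x_{i,k}\big).$$
Given the probes, the history of residuals and the history of received records determine each other, since $\hat x_{i,k}$ depends only on earlier records.

Let $e_{i,k}=x_k-\hat x_{i,k}$, and let $E$ be obtained by fusing $E_{j,k}^{(0)}=P_{j,k}^{-1}e_{j,k}$. Since $J=Vx_k-E$ in every round, (3) gives
$$\begin{aligned}
e_{i,k+1}&=A\bar P_{i,k}\big(E_{i,k}^{(\gamma)}-K_{i,k}\Phi_i\nu_{i,k}\big)+w_k,\\
d_{i,k}&=\operatorname{col}\big(H_ie_{i,k}+\nu_{i,k},\ [V_k]_ie_{i,k}-[E_k]_i\big).
\end{aligned}\tag{7}$$

The network can run a copy of (7) in which each node sees its own error, with $u_{i,k}$ in place of $\nu_{i,k}$. The noise $w_k$ is common to all nodes, so private samples cannot replace it. We use a deterministic impulse train instead. With $\mathbf e_1,\dots,\mathbf e_n$ the standard basis, let
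$$\omega_t=\begin{cases}\sqrt{n(2s-1)}\;\mathbf e_{1+(s\bmod n)},&t=s^2,\ s=1,2,\dots,\\0,&\text{otherwise.}\end{cases}$$

**Algorithm 2: Record CI**

1. *Base filter:* Run the Modified CI (3), and keep the residuals.
2. *Copy:* Run (7) from $e'_{i,1}=0$, with $(w_k,\nu_{i,k})$ replaced by $(Q^{1/2}\omega_k,u_{i,k})$. Call the results $e'_{i,k}$ and $d'_{i,k}$.
3. *Covariance:* For $k\ge2$, put $g'_t=\operatorname{col}(e'_{i,t},d'_{i,t},\dots,d'_{i,t-\ell+1})$ and
$$\hat\Gamma_\ell=\frac2M\sum_{M/2<t\le M}g'_tg_t'^T+M^{-1/3}I=\begin{bmatrix}\hat\Gamma_{ee}&\hat\Gamma_{ed}\\\hat\Gamma_{de}&\hat\Gamma_{dd}\end{bmatrix},$$
where $\hat\Gamma_{ee}$ is $n\times n$.
4. *Output:* With $B=\hat\Gamma_{ed}\hat\Gamma_{dd}^{-1}$, report
$$\hat x^*_{i,k}=\hat x_{i,k}+B\operatorname{col}(d_{i,k},\dots,d_{i,k-\ell+1}),\qquad P^*_{i,k}=\hat\Gamma_{ee}-B\hat\Gamma_{de}.$$

The output is not fed back to the base filter.

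### B. Discussion of the Algorithms

**Remark 1.** Algorithm 1 adds nothing to the messages of the stochastic Modified CM. Algorithm 2 adds one $n$-vector, the copy of $E$, to those of the stochastic Modified CI. Neither needs $N$, the spectrum of $\mathcal L$, or shared randomness. The extra cost is local: the matrices handled have order $p$ and $O(p\ln k)$, respectively. As in [1], communication and arithmetic are taken to be exact.

**Remark 2.** Replacing $\mathcal L$ by $\eta I+(1-\eta)\mathcal L$, with $0\le\eta<1$, transforms the record invertibly. Hence $P^o_{k|k}$ does not depend on $\eta$. In contrast, every filter in the third experiment of [1] degrades as $\eta$ grows.

### C. Performance Analysis of the Record CM

Let $\mathcal R(P,\Psi)=A(P^{-1}+\Psi)^{-1}A^T+Q$. If $c\ge1$, $0<P\le cP'$ and $\Psi\ge\Psi'/c\ge0$, then monotonicity of the inverse gives
$$(P^{-1}+\Psi)^{-1}\le c(P'^{-1}+\Psi')^{-1},\qquad\mathcal R(P,\Psi)\le c\,\mathcal R(P',\Psi')-(c-1)Q.\tag{8}$$

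We first compare the benchmark with the CKF. The polynomials used are the classical ones from finite-time and accelerated consensus [8], [10]. Here they occur only in the proof.

**Theorem 1.** Let $\mathcal L$ be symmetric and the graph connected. Let $\lambda<1$ be the largest modulus of the eigenvalues of $\mathcal L$ other than $1$.

1) If $\mathcal L$ has at most $\gamma+1$ distinct eigenvalues, then $\Omega=X$ and $P^o_{k|k}=P^c_{k|k}$.

2) If $\rho:=2Ne^{-\gamma\sqrt{2(1-\lambda)}}<1$, then $\Omega\ge(1-\rho^2)X$ and
$$P^c_{k|k}\le P^o_{k|k}\le(1-\rho^2)^{-1}P^c_{k|k}.$$

*Proof.* 1) Take $\varphi$ with $\varphi(1)=N$ that vanishes at the other eigenvalues. Then $\varphi(\mathcal L)=\mathbf 1\mathbf 1^T$, and Lemma 1 gives $\Omega=X$.

2) The case $\lambda=0$ is covered by 1). Otherwise take $\varphi(t)=NT_\gamma(t/\lambda)/T_\gamma(1/\lambda)$, where $T_\gamma$ is the Chebyshev polynomial. Since $\cosh t\le e^{t^2/2}$, we have $\operatorname{arcosh}(1/\lambda)\ge\sqrt{2(1-\lambda)}$. Therefore
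$$\|\varphi(\mathcal L)-\mathbf 1\mathbf 1^T\|_2\le N/T_\gamma(1/\lambda)\le\rho.$$
Lemma 1 gives $X-\Omega\le\rho^2X$, and (8) finishes the proof by induction. ∎

The next theorem strengthens [1, Theorems 1–3] for the stochastic Modified CM.

**Theorem 2.** Fix a node $i$ running Algorithm 1. Let $\kappa=\max(9,1/\alpha)$, and let $q\in[0,1]$ satisfy $Q\ge qP^o_{k|k-1}$ for all $k$. With probability at least $1-\delta$ over the probes, the following hold.

1) $P^o_{k|k}\le\tilde P_{k|k}\le P_{k|k}$ for every $k\ge1$.

2) For all $s<k$ with $\varepsilon_s\le1/2$,
$$\tilde P_{k|k}\le(1+8\varepsilon_s^2)\big(1+\kappa(1-q)^{k-s}\big)P^o_{k|k},\tag{9}$$
$$P_{k|k}\le(1+16\varepsilon_s)\big(1+\kappa(1-q)^{k-s}\big)P^o_{k|k}.\tag{10}$$

If $(A,\tilde C_i)$ is detectable, then one can take $q>0$, and with probability one
$$\tilde P_{k|k}-P^o_{k|k}=O\Big(\frac{\ln\ln k}k\Big),\qquad P_{k|k}-P^o_{k|k}=O\Big(\sqrt{\frac{\ln\ln k}k}\Big).\tag{11}$$

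*Proof.* Work on the first event of Lemma 2.

1) We claim that for every $k$,
$$G_k\Sigma G_k^T\le G_kH,\qquad G_kH\ge\Omega/\kappa.\tag{12}$$
If $G_k=\Phi$, these read $\tilde R_i\le\tilde C_i$ and $\tilde C_i\ge\Omega/\kappa$. The first holds because $l_{ij}^{(\gamma)}\in[0,1]$, and the second by Lemma 1. Otherwise (5) shows that $\hat\Sigma_k$ and $\Sigma$ have the same range, that $\hat\Sigma_k^\dagger\Sigma\hat\Sigma_k^\dagger\le\hat\Sigma_k^\dagger$, and that $G_kH\ge\Omega/\kappa_k$. This proves (12).

The gains depend only on the probes, so
$$\tilde P_{k|k}=P_{k|k}\big(P_{k|k-1}^{-1}\tilde P_{k|k-1}P_{k|k-1}^{-1}+G_k\Sigma G_k^T\big)P_{k|k}.\tag{13}$$
By (12), $\tilde P_{k|k-1}\le P_{k|k-1}$ implies $\tilde P_{k|k}\le P_{k|k}$. Prediction preserves this inequality, and it holds at time $0$. The lower bound is the optimality of the conditional mean.

2) By (8) and (12), $P_{s|s-1}\le\kappa P^o_{s|s-1}$. Let $P^\flat$ follow (1) with information matrix $\Omega$, starting from $P^\flat_{s|s-1}=P_{s|s-1}$. If $P^\flat_{t|t-1}\le cP^o_{t|t-1}$ with $c\ge1$, then (8) gives
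$$P^\flat_{t+1|t}\le\big(1+(1-q)(c-1)\big)P^o_{t+1|t}.$$
Hence
$$P^\flat_{k|k}\le\big(1+\kappa(1-q)^{k-s}\big)P^o_{k|k}.\tag{14}$$
For $t\ge s$ we have $G_tH\ge\Omega/\kappa_s$, so $P_{k|k}\le\kappa_sP^\flat_{k|k}$ by (8). Since $\kappa_s\le1+16\varepsilon_s$, this proves (10).

By (13) and part 1), replacing $\tilde P_{s|s-1}$ by $P_{s|s-1}$ can only increase $\tilde P_{k|k}$. Make this replacement, and consider the vector
$$\operatorname{col}(x_s-\hat x_{s|s-1},w_s,\dots,w_{k-1},\nu_s,\dots,\nu_k).$$
Its covariance is $\Lambda=\operatorname{diag}(P_{s|s-1},Q,\dots,Q,\Sigma,\dots,\Sigma)$. The target $x_k-A^{k-s}\hat x_{s|s-1}$ and the data $z_t-HA^{t-s}\hat x_{s|s-1}$, $s\le t\le k$, are linear functions of this vector. The least error covariance under $\Lambda$ is $P^\flat_{k|k}$.

On $[s,k]$, Algorithm 1 is the Kalman filter for the covariance $\hat\Lambda$ in which the blocks $\Sigma$ are replaced by $\hat\Sigma_s,\dots,\hat\Sigma_k$. By (5), $\Lambda\le\hat\Lambda\le\kappa_s\Lambda$. Lemma 3 gives
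$$\tilde P_{k|k}\le\frac{(\kappa_s+1)^2}{4\kappa_s}P^\flat_{k|k}=\Big(\frac{1+\varepsilon_s^2}{1-\varepsilon_s^2}\Big)^2P^\flat_{k|k}\le(1+8\varepsilon_s^2)P^\flat_{k|k}.$$
Together with (14), this proves (9).

It remains to prove (11). Under detectability $P^o_{k|k-1}$ is bounded, so some $q>0$ is admissible. Almost surely, (5) holds from some time $k_1$ on. Enlarge $\kappa$ so that $P_{k_1|k_1-1}\le\kappa P^o_{k_1|k_1-1}$.

If $\tilde P_{k_1|k_1-1}$ is replaced by $P_{k_1|k_1-1}$, all the upper bounds above apply from $k_1$ on. The effect of this replacement propagates through $F_t=AP_{t|t}P_{t|t-1}^{-1}$, and
$$F_tP_{t|t-1}F_t^T\le P_{t+1|t}-Q\le(1-q/\kappa)P_{t+1|t}.$$
It therefore decays geometrically. The true covariance always satisfies $\tilde P_{k|k}\ge P^o_{k|k}$, so taking $s=\lceil k/2\rceil$ yields (11). ∎

**Remark 3.** For $s=\lceil k/2\rceil$,
$$\varepsilon_s^2\le\frac8k\Big(p+2\ln\frac{2(\log_2k+2)^2}\delta\Big).$$
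The leading term of (9) thus depends on the plant and the network only through $p$. In particular, it does not depend on the conditioning of $\Sigma$.

The order $p/k$ cannot be improved with these messages. The proof uses Assouad's method [18].

**Theorem 3.** Let $k\ge d\ge1$ be integers. There is a finite family of connected networks with symmetric weights, $n=1$, $\gamma=2$, $A=0$ and $Q=1$, and a node with $p=4d+3$, such that the following hold.

1) The node's own weights, its sensor and $H$ are the same throughout the family.

2) For every measurable estimator of $x_k$ from $(z_t,u_t)_{t\le k}$, there is a member of the family on which, with probability at least $1/4$ over the probes,
$$\tilde P_{k|k}\ge\Big(1+10^{-4}\frac pk\Big)P^o_{k|k}.$$

*Proof.* *The family.* Let $\mu=1/(2d+3)$ and $\beta=\sqrt{d/(8k)}<1/2$. Index the family by $b\in\{0,\beta\}^d$.

Node $i$ is joined to $2d$ relays and to a hub. Neither $i$ nor these neighbours has a sensor. Relay $h$ is joined to sensor $h$, which has $C_h=R_h=1$. The hub is joined to all $2d$ sensors and to one more sensor $*$, with $C_*=1$ and $R_*=1/(2d)$.

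The edges from the hub to sensors $2h-1$ and $2h$ have weights $\mu(1+b_h)$ and $\mu(1-b_h)$. All other edges have weight $\mu$, and positive diagonal entries complete the rows.

Put $\Delta_h=y_{2h-1}-y_{2h}$, so that $\Delta\sim\mathbf N(0,2I_d)$. Up to the factor $\mu$, the nonzero entries of the record are
$$y_1,\dots,y_{2d}\quad\text{and}\quad\chi=\sum_{h=1}^{2d}y_h+2d\,y_*+b^T\Delta.$$
Thus $H$ does not depend on $b$. The CKF estimate is $x^b=P(\chi-b^T\Delta)$ with $P=1/(1+4d)$. It is a function of the record, so $P^o_{k|k}=P$.

Given $y_1,\dots,y_{2d}$, the variable $\chi$ is Gaussian with variance $\sigma^2\ge2d$, and $b$ enters its law only through the shift $b^T\Delta$. The same holds for a probe record. Since $A=0$, all records are independent.

*Reduction to estimating $b$.* Let $\mathcal D=(u_1,\dots,u_k,z_1,\dots,z_{k-1})$, and let $g$ be the estimator. For fixed $\mathcal D$, let $r(b)$ be the expectation of $(g-x^b)^2$ over the current record under $b$. The mean square error given $\mathcal D$ is then $P+r(b)$.

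For two parameters $b,b'$, put $\vartheta=(b-b')^T\Delta$. Its variance is $s^2=2\|b-b'\|^2\le\sigma^2/4$. Pointwise,
$$(g-x^b)^2+(g-x^{b'})^2\ge P^2\vartheta^2/2.$$
The two conditional laws of $\chi$ are within $|\vartheta|/(\sigma\sqrt{2\pi})$ in total variation. Integrating against the smaller of the two densities gives
$$r(b)+r(b')\ge\frac{P^2}2\,\mathbb E\Big[\vartheta^2-\frac{|\vartheta|^3}{\sigma\sqrt{2\pi}}\Big]=\frac{P^2s^2}2\Big(1-\frac{2s}{\pi\sigma}\Big)\ge\frac{P^2}2\|b-b'\|^2.$$
Let $\hat b(\mathcal D)$ minimize $r$. Then $r(b)\ge P^2\|\hat b-b\|^2/4$ for every $b$.

*Testing.* Suppose $b$ and $b'$ differ in one coordinate. Each record contributes at most $\beta^2/(2d)$ to the Kullback–Leibler divergence, so the divergence between the laws of $\mathcal D$ is at most $k\beta^2/d=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Averaged over $b$, each coordinate of $\hat b$ is therefore wrong with probability at least $3/8$. So for some $b$, the variable
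$$U=\frac{\mathbb E\big[\|\hat b-b\|^2\mid\text{probes}\big]}{d\beta^2}\in[0,1]$$
has mean at least $3/8$. Hence $U\ge1/8$ with probability at least $1/4$. On that event, using $Pd\ge1/5$ and $d\ge p/7$,
$$\tilde P_{k|k}-P\ge\frac{P^2d^2}{256k}\ge\frac{Pp}{8960k}.\qquad∎$$

In this family $q=1$, so the transient in (9) vanishes.

### D. Performance Analysis of the Record CI

We now assume only that (4) has a solution $P_1,\dots,P_N>0$. By [1, Theorem 4], this holds if $A$ is invertible, $(A,\operatorname{col}_j(C_j))$ is observable, and the graph is undirected and connected with doubly stochastic weights.

Let $\Gamma_k$ be the covariance, given the probes, of $g_k=\operatorname{col}(e_{i,k},d_{i,k},\dots,d_{i,k-\ell+1})$.

**Lemma 4.** If (4) has a positive definite solution, the following hold almost surely.

1) $P_{j,k}\to P_j$ and $K_{j,k}\to\tilde C_j\tilde R_j^\dagger$ for all $j$. With these limits as coefficients, system (7) is exponentially stable.

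2) Let $\Gamma_\ell^\infty$ be the stationary covariance of $\operatorname{col}(e_{i,0},d_{i,0},\dots,d_{i,1-\ell})$ in that limit system. Then
$$\eta_\ell:=\|\hat\Gamma_\ell-M^{-1/3}I-\Gamma_\ell^\infty\|+\max_{M\le k<2M}\|\Gamma_k-\Gamma_\ell^\infty\|=\tilde O(M^{-1/2}).$$

*Proof.* See Appendix C. ∎

In the stationary limit system, define
$$\Pi_i^\infty=\operatorname{Cov}(e_{i,0}\mid d_{i,t},\ t\le0).$$
This is the least error covariance of any correction, linear or not, computed from the entire stationary residual history. Let $\Pi_i^{\rm MCI}$ be the limit of the actual posterior covariance of the Modified CI. Let $\tilde P^*_{i,k}$ be the actual covariance of $\hat x^*_{i,k}$.

**Theorem 4.** If (4) has a positive definite solution, the following hold almost surely at every node.

1) Both $P^*_{i,k}$ and $\tilde P^*_{i,k}$ converge to $\Pi_i^\infty$, and $\tilde P^*_{i,k}\le P^*_{i,k}$ for all large $k$.

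2) Consider any estimator $\hat x_{i,k}+\sum_{s=0}^{k-1}B_{k,s}d_{i,k-s}$ whose gains may depend on the probes and the network and satisfy $\sum_s\sup_k\|B_{k,s}\|<\infty$. Its actual covariance is at least $\Pi_i^\infty-o(1)I$.

3) $\Pi_i^\infty\le\Pi_i^{\rm MCI}$. If $(A,\tilde C_i)$ is detectable, then also $\Pi_i^\infty\le\Pi_i^o\le\Pi_i^{\rm MCM}$.

*Proof.* 1) Put $T=[I,-B]$, which depends only on the probes. Then $\tilde P^*_{i,k}=T\Gamma_kT^T$ and $P^*_{i,k}=T\hat\Gamma_\ell T^T$, and $B$ minimizes the latter expression. For large $\ell$, Lemma 4 gives $\eta_\ell\le M^{-1/3}$, and hence
$$\Gamma_k\le\hat\Gamma_\ell\le\Gamma_\ell^\infty+2M^{-1/3}I.\tag{15}$$
The first inequality proves consistency.

Let $\Pi_i^{[h]}=\operatorname{Cov}(e_{i,0}\mid d_{i,0},\dots,d_{i,1-h})$ in the stationary system. By martingale convergence, $\Pi_i^{[h]}\downarrow\Pi_i^\infty$. Since the system is Gaussian, $\Pi_i^{[h]}$ is attained by a fixed linear gain. Compare $B$ with that gain, padded with zeros. Then (15) yields
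$$P^*_{i,k}\le\Pi_i^{[h]}+O(M^{-1/3})I\quad\text{for every fixed }h.$$

In particular $P^*_{i,k}$ is bounded. Since $M^{-1/3}TT^T\le P^*_{i,k}$, we obtain
$$\tilde P^*_{i,k}\ge T\Gamma_\ell^\infty T^T-\eta_\ell TT^T\ge\Pi_i^\infty-\tilde O(M^{-1/6})I.\tag{16}$$
Let $k\to\infty$ and then $h\to\infty$.

2) The errors and residuals have bounded covariances. Dropping the terms with $s\ge\ell$ therefore changes the error covariance by $o(1)$. The remaining error is $T_kg_k$, where $T_k=[I,-B_{k,0},\dots,-B_{k,\ell-1}]$ is bounded. Now argue as in (16).

3) We work in the stationary system and drop the index $i$. By (3),
$$\hat x_{t|t}-\hat x_t=\bar P\big[(J_t^{(\gamma)}-V^{(\gamma)}\hat x_t)+K(\tilde y_t^{(\gamma)}-\tilde C\hat x_t)\big]=\Theta d_t$$
for a constant matrix $\Theta$. Thus $\Pi^{\rm MCI}=\operatorname{Cov}(e_0-\Theta d_0)\ge\Pi^\infty$. Also $e_{t+1}=A(e_t-\Theta d_t)+w_t$.

Under detectability, put $K^o=\Pi^oH^T\Sigma^\dagger$. Starting from $\check e_{-h}=e_{-h}$, define
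$$\check e_t^+=\check e_t-K^o(H\check e_t+\nu_t),\qquad\check e_{t+1}=A\check e_t^++w_t.$$
This is the stable error recursion of the steady-state filter of Section II-C, so $\operatorname{Cov}(\check e_0^+)\to\Pi^o$ as $h\to\infty$.

Let $c_t=e_t-\check e_t$, and let $d_t^1=He_t+\nu_t$ be the first block of $d_t$. Then $c_{-h}=0$ and
$$e_t-\check e_t^+=c_t+K^o(d_t^1-Hc_t),\qquad c_{t+1}=A(e_t-\check e_t^+-\Theta d_t).$$
By induction, $e_0-\check e_0^+$ is a linear function of $d_{-h},\dots,d_0$. Hence $\Pi^\infty\le\operatorname{Cov}(\check e_0^+)$ for every $h$, and so $\Pi^\infty\le\Pi^o$. The last inequality was noted in Section II-C. ∎

**Corollary 1.** Let $\mathcal L$ be symmetric, the graph connected, $A$ invertible and $(A,\operatorname{col}_j(C_j))$ observable. Let $\Pi^c=\lim P^c_{k|k}$. If $\rho<1$, then
$$\Pi^c\le\Pi_i^\infty\le\Pi_i^o\le(1-\rho^2)^{-1}\Pi^c.$$
If $\mathcal L$ has at most $\gamma+1$ distinct eigenvalues, then $\Pi_i^\infty=\Pi_i^o=\Pi^c$.

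*Proof.* In either case, Theorem 1 and Lemma 1 give $\ker\tilde C_i=\ker X$, so $(A,\tilde C_i)$ is observable. Apply Theorems 1 and 4 and the optimality of the CKF. ∎

## V. Example

Consider a ring with an odd number $N\ge3$ of nodes and Metropolis weights $1/3$. Let $n=1$ and $C_j=R_j=Q=1$, with any scalar $A$. By symmetry, (4) is solved by the solution of one scalar Riccati equation, so Theorem 4 applies. The CKF has error variance at most $1/N$.

The weights $l_{ij}^{(\gamma)}$ are the law, modulo $N$, of a random walk with variance $2\gamma/3$. By Chebyshev's inequality, mass at least $2/3$ lies on at most $2\sqrt{2\gamma}+1\le4\sqrt\gamma$ nodes. The Cauchy–Schwarz inequality then gives
$$\tilde\Omega_i=\Big(\sum_j(l_{ij}^{(\gamma)})^2\Big)^{-1}\le9\sqrt\gamma.$$

Both filters of [1] use the current measurements only through $\tilde y_{i,k}^{(\gamma)}$. Even if they were also given $x_{k-1}$, their error variance would be at least
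$$\frac1{1+\tilde\Omega_i}\ge\frac1{10\sqrt\gamma}.$$
They therefore need $\gamma\ge N^2/(100c^2)$ rounds to come within a factor $c$ of the CKF.

Now take $\gamma=(N-1)/2$, the diameter of the ring. The matrix $\mathcal L$ has $\gamma+1$ distinct eigenvalues. By Theorems 1, 2 and 4, both new filters converge to centralized accuracy. Both filters of [1] lose a factor of at least $N/(10\sqrt\gamma)\ge\sqrt N/8$.

## VI. Conclusion

The messages of the stochastic Modified CM already allow a locally detectable node to learn the best estimator that they support. It can do so at an essentially optimal rate, and with high probability it stays consistent throughout. When the Riccati equation of the Modified CI is solvable, one more vector per message gives the optimal stationary correction and asymptotically removes the conservatism of the reported covariance.

The guarantees for the Record CI are only asymptotic, and a finite-time version remains open. The lower bound concerns the messages (2), so it does not cover the longer messages of the direct method of [1]. The design of the messages themselves and the effect of quantization are also left open.

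## Appendix

### A. Proof of Lemma 1

Let $W=[a_1\otimes Y_1^T,\dots,a_N\otimes Y_N^T]$ and $Y=\operatorname{col}_j(Y_j)$. Then $\Sigma=WW^T$, $H=WY$ and $X=Y^TY$. This proves the range inclusion. It also shows that $\Omega=Y^T\mathsf PY$, where $\mathsf P$ is the orthogonal projector onto the range of $W^T$.

Likewise $\tilde\Omega_i=Y^T\tilde{\mathsf P}Y$, where $\tilde{\mathsf P}$ projects onto the smaller range of $W^T\Phi^T$. Hence $\tilde\Omega_i\le\Omega\le X$.

For $c\in\mathbb R^n$, the number $c^T(X-\Omega)c$ is the squared distance from $Yc$ to the range of $W^T$. So for every $f$,
$$c^T(X-\Omega)c\le\|Yc-W^T(f\otimes c)\|^2=\sum_j(1-a_j^Tf)^2c^TX_jc.$$
Choosing $f=\sum_m\varphi_mf_m$, where the $\varphi_m$ are the coefficients of $\varphi$, proves 2). With $f=f_\gamma$ the same argument applies to $\tilde\Omega_i$ and gives
$$X-\tilde\Omega_i\le\sum_j(1-l_{ij}^{(\gamma)})^2X_j\le X-\tilde C_i.$$

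Finally, $a_j\ne0$ implies $l_{ij}^{(\gamma)}>0$, because $\mathcal L$ has a positive diagonal. Vectors in the range of $W^T$ vanish on the blocks with $a_j=0$. Thus $\Omega\le\sum_{a_j\ne0}X_j\le\tilde C_i/\alpha$. ∎

### B. Proof of Lemma 3

After restricting to the common range and changing coordinates, we may assume $\Lambda=I$. Fix a vector $c$. The vector $g=(T-\hat KD)^Tc$ minimizes $g^T\hat\Lambda g$ on the affine space $T^Tc+\operatorname{range}D^T$.

Let $g_0$ be the point of least Euclidean norm in that space. The optimality of $g$ gives $g^T\hat\Lambda g=g_0^T\hat\Lambda g$. Since $(\hat\Lambda-I)(\kappa I-\hat\Lambda)\ge0$,
$$\|\hat\Lambda g\|^2+\kappa\|g\|^2\le(\kappa+1)g_0^T\hat\Lambda g\le\|\hat\Lambda g\|^2+\frac{(\kappa+1)^2}4\|g_0\|^2.$$
Cancelling $\|\hat\Lambda g\|^2$ proves the claim in the direction $c$. ∎

### C. Proof of Lemma 4

*Step 1: convergence of the coefficients.* Apply (6) to the $k$ samples in $\Upsilon_{j,k}$, with $\tau=2\sqrt{\ln k}$. By the Borel–Cantelli lemma, almost surely for large $k$,
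$$(1-\zeta_k)\tilde R_j\le\Upsilon_{j,k}\le(1+\zeta_k)\tilde R_j,\qquad\zeta_k=\tilde O(k^{-1/2}).$$
Hence $K_{j,k}-\tilde C_j\tilde R_j^\dagger=\tilde O(k^{-1/2})$ and
$$\tilde\Omega_j/(1+\zeta_k)\le K_{j,k}\tilde C_j\le\tilde\Omega_j/(1-\zeta_k).$$

Choose $q_0\in(0,1)$ with $Q\ge q_0P_j$ for all $j$. If $P_{j,k}\le(1+\sigma)P_j$ for all $j$, with $\sigma\ge\zeta_k$, then
$$P_{i,k+1}\le(1+\sigma)(P_i-Q)+Q\le\big(1+(1-q_0)\sigma\big)P_i.$$
Similarly, if $P_{j,k}\ge(1-\sigma)P_j$ for all $j$, with $\zeta_k\le\sigma<1$, then $P_{i,k+1}\ge(1-(1-q_0)\sigma)P_i$.

Each one-sided relative deviation thus satisfies $\sigma_{k+1}\le(1-q_0)\max(\sigma_k,\zeta_k)$. It follows that $P_{j,k}-P_j=\tilde O(k^{-1/2})$.

*Step 2: stability.* Stack the errors of all nodes into $e_t$, and write (7) as
$$e_{t+1}=\mathcal A_te_t+\mathcal B_t\xi_t,\qquad\operatorname{col}(e_{i,t},d_{i,t})=\mathcal C_te_t+\mathcal D\xi_t.$$
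For the true errors we may take $\xi_t$ to be standard Gaussian white noise, since $C_j^TR_j^{-1}v_{j,t}$ has the law of $Y_j^T\theta_{j,t}$. The copy obeys the same equations with input $\xi'_t=\operatorname{col}(\omega_t,\theta_{1,t},\dots,\theta_{N,t})$. By Step 1, all coefficients are within $\tilde O(t^{-1/2})$ of their limits.

Let $\mathcal A=\lim\mathcal A_t$. For a vector $e=\operatorname{col}_j(e_j)$, put $E_i=\sum_jl_{ij}^{(\gamma)}P_j^{-1}e_j$ and $V_i=\sum_jl_{ij}^{(\gamma)}P_j^{-1}$. The $i$th block of $\mathcal Ae$ is $A\bar P_iE_i$. Since $A\bar P_iA^T\le(1-q_0)P_i$ and $\bar P_i\le V_i^{-1}$,
$$\|P_i^{-1/2}A\bar P_iE_i\|^2\le(1-q_0)E_i^TV_i^{-1}E_i\le(1-q_0)\sum_jl_{ij}^{(\gamma)}e_j^TP_j^{-1}e_j.$$
The last step follows by expanding $\sum_jl_{ij}^{(\gamma)}(e_j-c)^TP_j^{-1}(e_j-c)\ge0$ at $c=V_i^{-1}E_i$.

Thus $\mathcal A$ is a strict contraction in the norm $\max_j\|P_j^{-1/2}e_j\|$. For some $\varrho<1$, both $\mathcal A$ and all $\mathcal A_t$ with large $t$ have norm at most $\varrho$. This proves 1). It also shows that the covariance of $e_t$ is bounded, and that $\|e'_t\|=O(\sqrt t)$ almost surely.

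*Step 3: truncation.* Let $L=\ell^2$, and form $g_t$ with window length $\ell$ for $M/2<t<2M$. For large $M$, unrolling $L$ steps gives
$$g_t=\sum_{a=0}^LF_{t,a}\xi_{t-a}+F_t^\circ e_{t-L},\qquad\|F_t^\circ\|=O(\ell\varrho^{L-\ell})=O(M^{-2}).\tag{17}$$
The copy satisfies the same identity. The stationary system satisfies it with coefficients $F_a$ that do not depend on $t$.

Each block of $F_{t,a}$ is a product of at most $L+2$ coefficient matrices, all but two of which are contractions. Telescoping these products gives, uniformly in $t$ and $a$,
$$\|F_a\|=\tilde O(1),\qquad\|F_{t,a}-F_a\|=\tilde O(M^{-1/2}).$$
Therefore $\Gamma_\ell^\infty$ and $\Gamma_k$, for $M\le k<2M$, both equal $\sum_{a\le L}F_aF_a^T+\tilde O(M^{-1/2})$.

*Step 4: the input of the copy is empirically white.* We claim that almost surely
$$\max_{0\le a,b\le L}\Big\|\frac2M\sum_{M/2<t\le M}\xi'_{t-a}\xi_{t-b}'^T-\delta_{ab}I\Big\|=\tilde O(M^{-1/2}),\tag{18}$$
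where $\delta_{ab}$ is the Kronecker delta.

Consider first the block involving only $\omega$. Summing arithmetic progressions gives $\sum_{t\le T}\omega_t\omega_t^T=TI+O(\sqrt T)$, which settles $a=b$. For large $M$, the squares above $M/2-L$ are more than $L$ apart, so the block vanishes for $a\ne b$.

Every other entry of the matrix in (18) is an average of centered, uncorrelated terms and has variance $O(1/M)$. For the mixed entries this uses $\sum_{t\le M}\|\omega_t\|^2=O(M)$. There are $O(\ell^4)$ entries in all. By Chebyshev's inequality, the probability that any of them exceeds $\ell^3M^{-1/2}$ in modulus is $O(\ell^{-2})$. This is summable in $\ell$, which proves (18).

*Step 5: conclusion.* Put $\bar g_t=\sum_{a\le L}F_a\xi'_{t-a}$. By (18), its empirical second moment over $M/2<t\le M$ is $\sum_{a\le L}F_aF_a^T+\tilde O(M^{-1/2})$.

Also by (18), each shift of $\xi'$ has root mean square $O(1)$ on this interval. Hence (17) and the triangle inequality show that $g'_t-\bar g_t$ has root mean square $\tilde O(M^{-1/2})$. By the Cauchy–Schwarz inequality, the empirical second moments of $g'_t$ and $\bar g_t$ differ by $\tilde O(M^{-1/2})$. This comparison is pathwise, so it is unaffected by the dependence of the coefficients on the same probes. Together with Step 3, it proves 2). ∎
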